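# Directed Paths: How Many Probabilities a Potential Needs in Bayesian Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that a graphical test decides, for almost all parameters, whether a potential ψ(X|Y) built by variable elimination equals p(X|Y). The test does not say how far the other potentials are from being probabilities. We ask how many probabilities of the network are needed to determine one entry of a potential. Let k be the largest number of separate visits that a directed path ending in X makes to the variables whose tables were multiplied. A linear-time algorithm, called *Exact Semantics* (ES), writes each entry with p(x,y) > 0 as a product of k conditional probabilities. We prove that k is optimal in every network, even against procedures that adaptively ask for conditional probabilities of arbitrary events. If correctness is required only for positive tables, at least 2k/3 questions remain necessary, and k when every domain has at least k values. For almost all tables, no shorter formula that is defined at the uniform distribution gives the entry. This proviso cannot be dropped: for every k there is an entry that 65 probabilities determine for almost all tables. No such collapse occurs when the parents of each variable are pairwise adjacent.

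## 1 Introduction

In [6], Koller and Friedman ask what the intermediate factors of variable elimination mean. They exhibit a factor that is a conditional distribution of a modified network, but generally not of the network being queried. Butz, Yan and Madsen [2] seek a meaning in the original network. Their algorithm, *Semantics in Inference* (SI), decides whether a potential ψ(X|Y) is guaranteed to equal p(X|Y). They also show that its verdict is right for all but a measure zero set of parameters.

When SI returns a negative verdict, it excludes one candidate meaning. The potential might still be the conditional probability of some other pair of events, or a simple combination of a few probabilities. This suggests a quantitative question. *How many probabilities of the network must one know in order to know an entry of a potential?*

In this paper, we show that the answer is a path statistic k, which we call the *depth* of the potential. That k probabilities suffice follows by grouping the terms in a factorization of Tian and Pearl [11]. Our main contribution is the matching lower bound for procedures that are correct whenever the entry's configuration has positive probability. It holds for every network, potential and entry. The events asked about and the computation performed on the answers are unrestricted.

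We then ask whether the bound survives when a measure zero set of parameters is ignored, as the verdict of SI does. It survives for the length of formulas that can be evaluated at the uniform distribution. Without that condition it can fail by an unbounded margin, since a formula of constant length can give an entry of arbitrary depth. We show that such a collapse requires two nonadjacent variables with a common child.

## 2 Inference

Let U be a finite set of variables, each with a finite domain of at least two values. A *Bayesian network* consists of a directed acyclic graph B on U and a conditional probability table (CPT) p(v|P(v)) for each v ∈ U, where P(v) is the set of parents of v. The product of the CPTs is the joint distribution p. We write XY for X ∪ Y. Paths are always directed.

CPTs are *positive* if all their entries are positive. Measure zero refers to Lebesgue measure on the free CPT entries. We call B *moral* if the parents of each variable are pairwise adjacent.

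*Variable elimination* (VE) [13] removes an unobserved variable by multiplying all current potentials that mention it and then summing it out. Every potential built along the way, including a partial product, has an *evidence normal form* γ·ψ [2]. Here γ is an indicator that selects the entries consistent with the evidence, and

$$\psi(X|Y)=\sum_S\ \prod_{v\in W}p(v|P(v)).\tag{1}$$

The set W contains the variables whose CPTs were multiplied, and S contains those summed out. The set X is W − S, and Y consists of the parents of members of W that lie outside W. Our results concern individual entries, so γ may be omitted. If X is empty, then ψ = 1. We assume that X is nonempty.

**Lemma 1.** *Every member of S, and every child of a member of S, belongs to W.*

*Proof.* Until v is eliminated, each CPT mentioning v is part of a current potential that mentions v. All these potentials are multiplied when v is eliminated. ∎

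This is the only property of VE that we use.

## 3 Measuring Semantics

We first review what is known. The example of Koller and Friedman has arcs a → b → c → d and a → d. Eliminating a gives

$$\psi(b,d|c)=\sum_a p(a)\,p(b|a)\,p(d|a,c).\tag{2}$$

A second example, studied in [2], comes from the *extended student Bayesian network* (ESBN). Its arcs are c → d → g → l → j → h, i → g, i → s → j and g → h. VE can build

$$\psi(g,h|i,j)=p(h|g,j)\sum_d p(g|d,i)\sum_c p(c)\,p(d|c).\tag{3}$$

SI reports that neither potential is guaranteed to be the corresponding conditional of p.

Read causally, (1) is the distribution of X under an intervention on Y, as given by the g-formula of Robins [10]. The factorization of Tian and Pearl [11] expresses it with one conditional probability for each variable of X. Later work removes summations from causal formulas [7,12], removes variables that are unnecessary for efficient estimation [5], and verifies proposed formulas [4]. To our knowledge, this work does not determine the least number of probabilities needed.

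We use two measures of that number. An *event* is any set of configurations of U. A *probability* is a term p(A|A′), where A and A′ are events and A′ is nonempty.

A *procedure* for an entry ψ(x|y) knows B, the domains, W, S, x and y, but not the CPTs. It asks for probabilities and receives their exact values, or the reply "undefined" if p(A′) = 0. Each question, and the final output, may be any function of the earlier replies. Its *cost* is the largest number of questions that it asks.

A *formula* is an expression built from probabilities and rational constants using +, −, × and ÷. Its *length* is the number of occurrences of probabilities. It is *regular* if it can be evaluated at the uniform distribution without dividing by zero. For instance, a formula without subtraction or negative constants is regular if it is defined at some positive distribution.

## 4 Level Structure

A *run* of a path is a maximal block of consecutive variables that belong to W. The *depth* of ψ, denoted k, is the largest number of runs on a path ending in X.

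Depth can be computed by a layering like that in Mirsky's theorem [9]. Visit the variables in topological order. Define lev(v), the *level* of v, to be the least positive integer that is at least the level of each parent of v and is even exactly when v ∈ W.

**Lemma 2.** *The largest level of a variable in X is 2k.*

*Proof.* Let λ(v) be the largest number of runs on a path ending at v. Put f(v) = 2λ(v) for v ∈ W, and f(v) = 2λ(v) + 1 otherwise. Extending a path by an arc adds a run exactly when the arc enters W from outside. Hence f(v) is the largest of the following numbers:

- 2 if v ∈ W, and 1 otherwise;
- f(u), for each parent u on the same side of W as v;
- f(u) + 1, for each parent u on the other side.

Levels satisfy the same recurrence, so f = lev. ∎

## 5 Denoting Exact Semantics

The ES algorithm groups the variables of the potential by level.

**Algorithm 1.** ES(B, W, S)

1. Compute X, Y and lev(v) for every v ∈ U.
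2. Let 2k be the largest level in X.
3. For j = 1, …, k, let $X_j$ be the variables of X at level 2j, and $Y_j$ the variables of Y at level 2j − 1.
4. Return $(Y_1,X_1,\dots,Y_k,X_k)$.

The output denotes the product

$$\prod_{j=1}^k p(X_j\mid X_1\cdots X_{j-1}\,Y_1\cdots Y_j).\tag{4}$$

Consider (2). Variables a and b have level 2, c has level 3, and d has level 4. Thus k = 2, and ES gives

$$\psi(b,d|c)=p(b)\,p(d|b,c).$$

In (3), variables i, g, j and h have levels 1, 2, 3 and 4. ES gives

$$\psi(g,h|i,j)=p(g|i)\,p(h|g,i,j).$$

With the ESBN tables of [2] and all four variables equal to 0, this is 0.756 · 0.25 = 0.189, the entry tabulated there.

SI corresponds to the simplest case. It tests whether Y is d-separated, given the empty set, from the members of X that are parents of Z. Here Z contains the variables outside W that have both an ancestor and a descendant in W. A path with two runs supplies an active trail that makes this test fail. If there is no such path, then Z is empty and the test succeeds. In that case ES also returns p(X|Y).

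## 6 Theoretical Foundation

We establish the time complexity, soundness, completeness and strong completeness of ES. Completeness here means that no cheaper description exists.

**Theorem 1.** *Given W and S, ES runs in time linear in the number of variables and arcs of B.*

*Proof.* A topological ordering is found in linear time. The levels are then computed by examining each arc once. They are at most |U| + 1, so the variables can be grouped by bucket sort. ∎

From now on, fix an entry ψ(x|y). Let $U_i$ be the set of variables of level at most i. Let $E_i$ be the event that the variables of $XY\cap U_i$ agree with (x,y). The next proof is the telescoping argument of [11], applied to whole levels.

**Theorem 2.** *If p(x,y) > 0, then ψ(x|y) is given by (4). That is,*

$$\psi(x|y)=\prod_{j=1}^k p(E_{2j}\mid E_{2j-1})=\prod_{j=1}^k\frac{p(E_{2j})}{p(E_{2j-1})}.\tag{5}$$

*Proof.* The set $U_i$ contains the parents of its members, so its marginal is the product of its CPTs. By Lemma 1, no CPT of a variable outside W mentions S. By the definition of Y, no CPT of a variable in W mentions U − WY. Therefore $p(E_i)=\alpha_i\beta_i$, where

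$$\alpha_i=\sum_{S\cap U_i}\ \prod_{v\in W\cap U_i}p(v|P(v)),\qquad \beta_i=\sum_{U_i-WY}\ \prod_{v\in U_i-W}p(v|P(v)),$$

both evaluated at (x,y). These numbers are positive.

Even levels lie in W and odd levels lie outside it. Hence $\beta_{2j}=\beta_{2j-1}$, $\alpha_{2j+1}=\alpha_{2j}$ and $\alpha_1=1$. The product in (5) thus telescopes to $\alpha_{2k}$.

By Lemma 2, all variables of $W-U_{2k}$ belong to S. Summing them out of (1) in reverse topological order removes their CPTs and leaves $\alpha_{2k}$. ∎

For the lower bounds, choose a path $v_1,\dots,v_n$ that has k runs and ends in X. Shorten it so that it starts at the last variable of its first run. It then consists of 2k − 1 blocks, alternately inside and outside W. Levels never decrease along it, increase between blocks, and lie between 2 and 2k. So the blocks have levels exactly 2, 3, …, 2k.

Let $n_i$ be the position of the last path variable of level i, and put $n_1=0$. Then

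$$0=n_1<1=n_2<\dots<n_{2k}=n.$$

For i ≥ 2, the variable $v_{n_i}$ belongs to XY. Indeed, for odd i it lies outside W and has a child in W. For even i < 2k it lies in W and has a child outside W, so Lemma 1 applies. Finally, $v_n\in X$.

Fix an integer d ≥ 2 that is at most the size of every domain. Partition the domain of each path variable into d nonempty classes, numbered 1, …, d. For a variable in XY, put its value in (x,y) into class 1. The *label* of a path variable is the class of its value.

In a *path distribution*, the labels form a Markov chain with initial row vector $T_1$ and transition matrices $T_2,\dots,T_n$. Given the labels, the path variables are independent and uniform within their classes. All other variables are uniform and independent of everything else. Every path distribution arises from CPTs for B, and the uniform distribution is one of them.

On path distributions, (1) shows that ψ(x|y) is the first entry of $T_1$ times a factor not involving $T_1$. In particular, ψ(x|y) is a nonconstant polynomial in the CPT entries. This fact gives all our lower bounds when k = 1. **In the remaining lemmas and lower bound proofs, we assume k ≥ 2.**

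Let $\mathcal M$ be either of two families:

- the positive path distributions;
- when B is moral, all distributions given by positive CPTs for B.

The free parameters identify $\mathcal M$ with a convex open subset of a Euclidean space. For $p\in\mathcal M$, write ψ[p] for the value of the entry. Let $c_i(p)\in\mathbb R^d$ be the distribution of the label of $v_n$ given $E_i$. Then $c_{2k}=(1,0,\dots,0)$, while the other $c_i$ are positive.

**Lemma 3.** *On a dense open subset of $\mathcal M$, the vectors $c_1,\dots,c_{2k}$ are distinct, and the map*

$$J(p)=(\psi[p],c_1(p),\dots,c_{2k-1}(p))$$

*has a Jacobian of rank (2k − 1)(d − 1) + 1.*

*Proof.* The stated rank is the largest possible, and J is rational. So it suffices to attain this rank at one point. Take a positive path distribution with $T_2,\dots,T_n$ invertible, and vary only the $T_t$. By the Markov property, $c_i$ is the first row of $T_{n_i+1}\cdots T_n$.

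For 2 ≤ i < 2k, varying the first row of $T_{n_i+1}$ moves $c_i$ in all d − 1 directions and fixes every $c_{i'}$ with i′ > i. Hence $(c_2,\dots,c_{2k-1})$ has full rank.

Two further variations fix all of $c_2,\dots,c_{2k-1}$. Varying the second row of $T_2$ moves $c_1$ in all d − 1 directions. It fixes ψ[p], since $v_2\notin W$. Varying $T_1$ changes ψ[p] with nonzero derivative. Thus J has full rank.

It follows that no two of the rational maps $c_i$ coincide. They therefore differ on a dense open set. ∎

We next apply soft evidence to the end of the path. For a positive vector $z\in\mathbb R^d$, obtain $p^z$ from p by multiplying the probability of each configuration by $z_\ell$, where ℓ is the label of $v_n$, and normalizing.

**Lemma 4.** *If $p\in\mathcal M$, then $p^z\in\mathcal M$, and*

$$\psi[p^z]=\psi[p]\prod_{j=1}^k\frac{\langle z,c_{2j}(p)\rangle}{\langle z,c_{2j-1}(p)\rangle}.\tag{6}$$

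*Proof.* In a moral graph, consider a positive function on a set of pairwise adjacent variables. If v is the last of these in topological order, the others are parents of v. Multiply the function into the CPT of v and normalize that CPT. What remains is a positive function on P(v), which is again a pairwise adjacent set. Repeating this step ends with a constant.

Apply this to the function $z_\ell$, either in B or in the chain of labels. It shows that $p^z\in\mathcal M$. Moreover, $p^z(E_i)$ equals $p(E_i)\langle z,c_i\rangle$ divided by a number independent of i. Substitution in (5) gives (6). ∎

Distinct probability vectors are not proportional. So nothing cancels in (6) when the $c_i$ are distinct. Define

$$\mu(k,d)=\frac{(2k-1)(d-1)+1}{2d-1}.$$

Observe that μ(k,2) = 2k/3, and that μ(k,d) > k − 1 when d ≥ k.

**Lemma 5.** *If ψ[p] is a function of m fixed probabilities on a nonempty open set $O\subseteq\mathcal M$, then m ≥ μ(k,d).*

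*Proof.* For any probability p(A|A′),

$$p^z(A|A')=\frac{\sum_\ell z_\ell\,p(A,\ell\mid A')}{\sum_\ell z_\ell\,p(\ell\mid A')}.$$

The coefficients in the denominator sum to one, so 2d − 1 numbers determine this function of z. Let $R(p)\in\mathbb R^{m(2d-1)}$ list these numbers for all m probabilities.

Choose $p_0\in O$ at which the conclusions of Lemma 3 hold and the rational map R has its maximal rank. Choose neighborhoods O′ of $p_0$ and V of (1,…,1) so small that:

- R has constant rank on O′;
- the sets $c_i(O')$ are pairwise disjoint;
- $p^z\in O$ whenever p ∈ O′ and z ∈ V.

Suppose that $p,\tilde p\in O'$ and $R(p)=R(\tilde p)$. For z ∈ V, the m probabilities agree at $p^z$ and $\tilde p^z$, so $\psi[p^z]=\psi[\tilde p^z]$. The two rational functions (6) are therefore identical. Unique factorization shows that they have the same set of vectors $c_i$, and disjointness matches the indices. Taking z = (1,…,1) gives $\psi[p]=\psi[\tilde p]$. Hence $J(p)=J(\tilde p)$.

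By the constant rank theorem, the level set of R through $p_0$ is locally a manifold of codimension at most m(2d − 1). Since J is constant on it, the rank of J at $p_0$ is at most m(2d − 1). Lemma 3 completes the proof. ∎

We can now state the main result.

**Theorem 3.** *Let ψ(x|y) be any entry of a potential of depth k built by VE.*

*(i) The least cost of a procedure that is correct for all CPTs with p(x,y) > 0 is exactly k.*

*(ii) A procedure that is correct for all positive CPTs has cost at least 2k/3. If every domain has at least k values, the least cost is exactly k.*

*Proof.* Theorem 2 gives the upper bounds.

(i) Take d = 2. Let Q be the open cone of vectors with $q_1>\dots>q_{2k}>0$, and put $q_{2k+1}=0$. For i = 1, …, 2k, assign probability $(q_i-q_{i+1})/q_1$ to the label sequence with $n_i$ ones followed by $n-n_i$ twos. This is a Markov chain, because label 1 determines the past and label 2 determines the future.

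The resulting path distribution has p(x,y) > 0. Also, $p(E_i)$ is a positive constant times $q_i/q_1$. By (5), there is a constant κ > 0 with

$$\psi(x|y)=\kappa\prod_{j=1}^k\frac{q_{2j}}{q_{2j-1}}.$$

For every event A, the quantity $q_1p(A)$ is a linear form in q. The support of p does not depend on q ∈ Q. So each question is either undefined throughout Q or is a ratio of two linear forms throughout Q.

Run the procedure at any $q^*\in Q$, and suppose that it asks m questions. Each numerical reply amounts to one homogeneous linear equation in q. These equations define a subspace L that contains $q^*$ and has dimension at least 2k − m. The procedure receives the same replies throughout L ∩ Q, so the entry is constant there. Thus, for some τ > 0,

$$\prod_{j=1}^k q_{2j}=\tau\prod_{j=1}^k q_{2j-1}$$

on a nonempty open subset of L, and hence on all of L.

Every coordinate is a nonzero linear form on L, since $q^*\in L$. By unique factorization, each even coordinate is proportional on L to an odd coordinate. The k odd coordinates therefore determine a point of L. Hence 2k − m ≤ dim L ≤ k, and m ≥ k.

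(ii) Let the procedure have cost m, and let $\mathcal M$ be the positive path distributions. For each list σ of at most m probabilities, let $\Omega_\sigma$ contain those $p\in\mathcal M$ such that every member of $\mathcal M$ agreeing with p on σ has the same entry as p.

Each p belongs to $\Omega_\sigma$ for the list σ asked at p. There are finitely many events, so finitely many sets $\Omega_\sigma$ cover $\mathcal M$. We use two standard facts [1]. A set defined by a first-order formula in polynomial inequalities over the reals is semialgebraic. A semialgebraic set with empty interior has measure zero.

It follows that some $\Omega_\sigma$ has nonempty interior. On that interior, the entry is a function of the probabilities in σ. Lemma 5 gives m ≥ μ(k,d). Take d = 2 for the first claim and d = k for the second. ∎

Theorem 3 concerns the worst case over CPTs. The next result holds at almost every individual choice of CPTs, even if the formula is chosen after the CPTs are known. The passage from polynomial identities to measure zero sets follows Meek [8].

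**Theorem 4.** *Fix B and the domains. Outside a measure zero set of CPTs, the following hold for every entry of every potential built by VE, where k is the depth of the potential.*

*(i) The shortest regular formula whose value is the entry has length k.*

*(ii) The least m for which the entry equals Pr(A|A′), for some events A and A′ concerning m independent samples from p, is k.*

*Proof.* The product of conditionals in (5) is regular and has length k. It also equals the probability that sample j lies in $E_{2j}$ for all j, given that sample j lies in $E_{2j-1}$ for all j. This proves the upper bounds.

A formula of length m can be written as F/G, where F and G are homogeneous polynomials of degree m in the entries of p, and G ≠ 0 wherever the formula is defined. This follows by induction from the rules for combining fractions. For a regular formula, G is nonzero at the uniform distribution. A conditional probability concerning m samples has the same form, and its denominator is also nonzero there.

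Suppose that F(p) = ψ(x|y)G(p) for all CPTs. By Lemma 3, there is a positive path distribution p near the uniform one with G(p) ≠ 0 and distinct $c_i$. Substitute the unnormalized weights of $p^z$ into F and G. This gives homogeneous polynomials f(z) and g(z) of degree m, with g ≠ 0. By (6),

$$f(z)\prod_{j=1}^k\langle z,c_{2j-1}\rangle=\psi[p]\,g(z)\prod_{j=1}^k\langle z,c_{2j}\rangle.$$

The 2k linear forms are pairwise nonproportional. So the product of the k forms on the left divides g, and m ≥ k.

Consequently, if m < k, then F − ψ(x|y)G is a nonzero polynomial in the free CPT entries. Its zero set has measure zero. There are countably many formulas and pairs of events, and finitely many entries of the form (1). The union of all these zero sets therefore has measure zero. ∎

For example, potentials (2) and (3) have depth two. For almost all CPTs, none of their entries is the conditional probability of any pair of events in the network. The strong completeness theorem of [2] excludes only the candidate p(X|Y).

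## 7 Limits of Strong Completeness

One might expect that regularity could be removed from Theorem 4, or that Theorem 3 would extend to procedures that may fail on a measure zero set. Neither is true.

Evans and Didelez [3] showed that independence constraints can generically compensate for an unknown selection mechanism. We use a local cancellation in that spirit. Since determinants are multiplicative, k such cancellations can be performed at once.

**Theorem 5.** *For every k, there is a network with domains of size at most four, a potential of depth k built by VE, and an entry of it with the following property. A single formula of length 386, mentioning at most 65 distinct probabilities, equals the entry outside a measure zero set of CPTs.*

*Proof.* Take a binary variable s. For j = 1, …, k, take binary variables $a_j,u_j,w_j$ and a variable $b_j$ with domain $\{0,1\}^2$. The parents of $w_j$ are $s,a_j,b_j,u_j$. For j < k, the only parent of $u_{j+1}$ is $w_j$. There are no other arcs.

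Eliminating s first builds

$$\psi=\sum_s p(s)\prod_{j=1}^k p(w_j\mid s,a_j,b_j,u_j).$$

The level of $w_j$ is 2j, so the depth is k. Fix $b^*\in\{0,1\}^2$, and consider the entry with $w_j=u_j=1$, $a_j=0$ and $b_j=b^*$ for all j. We may assume that the CPTs are positive.

Fix a value σ of s, and abbreviate

$$t_j(a,b)=p(w_j=1\mid s=\sigma,\ a_j=a,\ b_j=b,\ u_j=1).$$

Form a 4 × 4 matrix with rows indexed by b and columns indexed by (a,w) = (0,0), (0,1), (1,0), (1,1). Its row b is

$$\bigl(1-t_j(0,b),\ \ t_j(0,b),\ \ 1-t_j(1,b),\ \ t_j(1,b)\bigr).$$

Every row is orthogonal to e = (1, 1, −1, −1). Obtain $K_j$ by setting the last two entries of row $b^*$ to zero. Obtain $K'_j$ by also setting the first entry of that row to zero.

Outside a measure zero set, the three points $(t_j(0,b),t_j(1,b))$ with $b\ne b^*$ are not collinear. The three unchanged rows then span the orthogonal complement of e. As a function of the remaining row r, the determinant is thus a nonzero multiple of ⟨r,e⟩. This inner product is 1 for $K_j$ and $t_j(0,b^*)$ for $K'_j$. Hence

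$$\det K_j\ne0,\qquad \frac{\det K'_j}{\det K_j}=t_j(0,b^*).\tag{7}$$

Let H be the event that all of the following hold:

- s = σ, and $u_j=1$ for all j;
- $b_{j+1}=(a_j,w_j)$ for all j < k;
- $a_j=0$ for all j with $b_j=b^*$.

Let H′ require in addition that $w_j=1$ for all j with $b_j=b^*$. Define two 4 × 4 matrices of probabilities by

$$M_\sigma(b,b')=p\bigl(H,\ b_1=b,\ (a_k,w_k)=b'\bigr),$$

$$M'_\sigma(b,b')=p\bigl(H',\ b_1=b,\ (a_k,w_k)=b'\bigr).$$

Let $C_j$ be the diagonal matrix with entries $p(b_j=b)$. Let $D_j$ be the diagonal matrix with entries $p(a_j=a)\,p(u_{j+1}=1\mid w_j=w)$, where the second factor is omitted for j = k. The condition $b_{j+1}=(a_j,w_j)$ turns the sum over configurations into a matrix product:

$$M_\sigma=p(s=\sigma)\,p(u_1=1)\,(C_1K_1D_1)\cdots(C_kK_kD_k).$$

The same identity holds for $M'_\sigma$ with $K'_j$ in place of $K_j$. The scalars and diagonal matrices cancel in the ratio of determinants. By (7), that ratio is $\prod_j t_j(0,b^*)$. The entry is therefore

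$$\bigl(1-p(s=1)\bigr)\frac{\det M'_0}{\det M_0}+p(s=1)\frac{\det M'_1}{\det M_1}.\tag{8}$$

This mentions at most 4 · 16 + 1 = 65 probabilities. Expanding each determinant into 24 products of four entries gives length 4 · 96 + 2 = 386. ∎

At the uniform distribution, both fractions in (8) are 0/0, in agreement with Theorem 4. In these networks, a procedure can stop after 65 questions for almost all CPTs. Yet by Theorem 3, if it is correct for all positive CPTs, some positive CPTs force it to ask at least 2k/3.

The construction uses nonadjacent parents of $w_j$. Some such feature is unavoidable.

**Theorem 6.** *Let B be moral. Outside a measure zero set of CPTs, every formula, regular or not, whose value is an entry of a VE potential of depth k mentions at least 2k/3 distinct probabilities. It mentions at least k if every domain has at least k values.*

*Proof.* Suppose that a formula mentioning m distinct probabilities equals the entry on a set of positive measure. Write it as F/G, as in Theorem 4. The polynomial F − ψ(x|y)G then vanishes identically. So the formula equals the entry on the nonempty open set of positive CPTs where it is defined.

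Lemma 5, applied to the family of all positive CPTs, gives m ≥ μ(k,d). Take d = 2 or d = k, as before. Each formula violating the stated bound is thus correct only on a measure zero set, and there are countably many formulas. ∎

## 8 Conclusion

We refine the two-valued semantics of [2] to a number that can be read from the graph in linear time. The main result (Theorem 3) shows that the depth of a potential is exactly the number of probabilities needed to determine an entry, over all CPTs that give its configuration positive probability. For almost all CPTs, depth is also the length of the shortest regular formula. Irregular formulas can have constant length at arbitrary depth, but not in moral networks.

Two questions remain open. For positive CPTs on small domains, our bounds on the number of questions leave a gap between 2k/3 and k. It is also unknown which nonmoral networks admit a collapse like that of Theorem 5.

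## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Butz, C.J., Yan, W., Madsen, A.L.: d-Separation: Strong Completeness of Semantics in Bayesian Network Inference. In: Zaïane, O., Zilles, S. (eds.) Canadian AI 2013. LNAI, vol. 7884, pp. 13–24. Springer, Heidelberg (2013)
3. Evans, R.J., Didelez, V.: Recovering from Selection Bias using Marginal Structure in Discrete Models. In: UAI 2015 Workshop on Advances in Causal Inference (2015)
4. Freni, F., Henckel, L., Weichwald, S.: Verifying Formulas for Interventional Distributions. arXiv:2607.13883 (2026)
5. Guo, F.R., Perković, E., Rotnitzky, A.: Variable Elimination, Graph Reduction and Efficient g-Formula. arXiv:2202.11994 (2022)
6. Koller, D., Friedman, N.: Probabilistic Graphical Models: Principles and Techniques. MIT Press, Cambridge (2009)
7. Lodato, I., Hiranandani, S., Iyer, A.V.: A Fast and Sound Algorithm to Simplify Summations in Interventional Queries Expressions. arXiv:2611.18416 (2026)
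8. Meek, C.: Strong Completeness and Faithfulness in Bayesian Networks. In: 11th Conference on Uncertainty in Artificial Intelligence, pp. 411–418 (1995)
9. Mirsky, L.: A Dual of Dilworth's Decomposition Theorem. Amer. Math. Monthly 78(8), 876–877 (1971)
10. Robins, J.M.: A New Approach to Causal Inference in Mortality Studies with a Sustained Exposure Period. Math. Modelling 7, 1393–1512 (1986)
11. Tian, J., Pearl, J.: A General Identification Condition for Causal Effects. In: 18th National Conference on Artificial Intelligence, pp. 567–573 (2002)
12. Tikka, S., Karvanen, J.: Simplifying Probabilistic Expressions in Causal Inference. J. Mach. Learn. Res. 18, 1–30 (2017)
13. Zhang, N.L., Poole, D.: A Simple Approach to Bayesian Network Computations. In: Canadian Conference on Artificial Intelligence, pp. 171–178 (1994)
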